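\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Asg}{\mathit{Asg}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\sem}{\mathit{sem}}
\newcommand{\Gibbs}{\mathit{Gibbs}}
\newcommand{\eps}{\varepsilon}
\newcommand{\semantics}[1]{\llbracket #1 \rrbracket}

\begin{document}
\title{When the Semantics of a Cyclic Bayesian Network Must Be a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When the Semantics of a Cyclic BN Must Be a Markov Chain}
\institute{}
\maketitle

\begin{abstract}
A Bayesian network with directed cycles need not have any joint distribution that agrees with its conditional probability tables. Baier, Dubslaff, Hermanns, and Käfer give such networks two kinds of semantics: by constraints, which may be unsatisfiable, and by Markov chains, which depend on a choice of cutset. We classify the possible semantics under two sets of assumptions, for Boolean variables and table entries strictly between $0$ and $1$.
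First, consider any system of linear equations on the joint distribution in which the coefficient of an assignment depends only on that assignment and the table entries it selects. If the system is satisfiable for every network, self-loops included, and singles out one positive distribution for at least one network, then it is equivalent to the balance equations of a Markov chain with one or more time scales.
Second, for networks without self-loops, we determine all single-valued semantics that respect the pooling of populations and map constant tables to the corresponding product distribution. They are again given by such chains, and on each strongly connected component they correspond to the points of the spanning tree polytope of a hypercube. Exactly one of them is invariant under renaming variables and values: the equilibrium of uniform random-scan Gibbs sampling, taken component by component. It extends the chain rule and needs no cutset.
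\end{abstract}

\section{Introduction}

A \emph{Bayesian network} (BN) describes a joint distribution by a directed graph and one \emph{conditional probability table} (CPT) per variable. If the graph is acyclic, the tables can be filled in freely, and the chain rule turns them into exactly one distribution. This freedom allows a network to be assembled from separate sources of knowledge.

Suppose, however, that a clinic has one study that predicts insomnia from depression and another that predicts depression from insomnia. The two tables form a cycle, and typically no distribution agrees with both. Some rule must decide what the network means. If a second clinic has its own tables, the rule faces a further test. Applying it to the merged tables of both clinics should give the same answer as applying it to each clinic and merging the results.

Baier, Dubslaff, Hermanns, and Käfer~\cite{BDHK} study two kinds of rules. Their \emph{constraints semantics} ask for distributions that are consistent with the tables. Strong consistency can leave no distribution, and weak consistency usually leaves infinitely many. Their \emph{Markov chain semantics} unfolds the network along a cutset and takes the long-run distribution. It always exists, but it depends on the cutset. This leaves two questions. Is there some other set of constraints that is always satisfiable and determines the distribution, without any hidden dynamics? And can general principles replace the choice of a cutset?

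In this paper, we answer both questions within explicit classes of semantics, for Boolean networks with entries strictly between $0$ and $1$.

First, we consider linear constraints in which the coefficient of an assignment is an arbitrary function of that assignment and the table entries it selects. Suppose that such constraints are satisfiable for all networks, including those with self-loops, and determine a positive distribution for a single network. We show that they are then equivalent to the balance equations of a Markov chain with one or more time scales (Theorem~\ref{thm:main}). If the constraints are also affine in each selected entry and correct on networks without edges, then the chain simply overwrites variables with values drawn from their tables (Theorem~\ref{thm:resample}). Within this class, the two approaches of~\cite{BDHK} therefore describe the same kind of object.

Second, we assume no syntactic form and consider arbitrary maps from networks without self-loops to distributions. We require that merging populations obeys the law of total probability, as it does in acyclic BNs, and that constant tables give the corresponding product distribution. We determine all maps with these two properties (Theorem~\ref{thm:class} and Lemma~\ref{lem:polytope}). Exactly one of them is also invariant under renaming (Theorem~\ref{thm:unique}). The Gibbs sampler that defines it is well known~\cite{HCMRK,Mure}. Our contribution is to derive it from axioms that mention no sampling or dynamics.

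Both parts rest on one result about spaces of functions, Lemma~\ref{lem:sink}. All proofs are in the appendix.

\subsection{Notation}

Let $\cV$ be a set of $n\geq1$ variables with values in $\{0,1\}$. We write $\Asg(S)$ for the set of assignments over $S\subseteq\cV$, and $b_S$ for the restriction of an assignment $b$. We put $\Omega=\Asg(\cV)$ and $N=|\Omega|$. For a distribution $\mu$ on $\Omega$ and a partial assignment $c$, $\mu(c)$ is the probability of agreeing with $c$. A distribution is \emph{positive} if it has full support. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. For $t\in[0,1]^{\cV}$ and $c\in\Asg(S)$, let
\[
t^c=\prod_{X\in S}t_X^{c_X}(1-t_X)^{1-c_X}.
\]

\paragraph{Networks.}
A \emph{network} $\cB$ consists of a directed graph on $\cV$ and an entry $\Pr(X{=}1\mid c)\in(0,1)$ for each \emph{row} $(X,c)$, where $X\in\cV$ and $c$ is an assignment to the parents $\Pre(X)$. Thus all our networks are \emph{smooth} in the terminology of~\cite{BDHK}. As in that paper, the graph may have cycles and self-loops. A node without parents has a table with one row.\footnote{In~\cite{BDHK}, the initial nodes may be correlated. A positive initial distribution can be expressed here by adding acyclic edges between them.} If $c$ assigns more variables than the parents, $\Pr(X{=}1\mid c)$ ignores the others. \emph{Padding} a network means adding edges that its tables ignore in this way.

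\paragraph{Convexity.}
We use two standard facts. The first is an immediate consequence of Stiemke's theorem of the alternative~\cite{Stiemke}. For the second, see \cite[Ch.~9]{BN} or \cite[Sect.~4.2]{Fulton}.
\begin{description}
\item[(F1)] Let $v_1,\dots,v_N$ lie in a finite-dimensional real vector space $W$, and let every nonzero linear functional be negative on some $v_i$. Then the $v_i$ span $W$ and satisfy a linear relation with positive coefficients. In particular, $\dim W\leq N-1$. If equality holds, the relation is unique up to scaling, and any $N-1$ of the vectors are linearly independent.
\item[(F2)] Let $P\subseteq\mathbb{Z}^d$ be finite and nonempty. For $r\in\R_{>0}^d$, let $w_r$ be the distribution on $P$ with $w_r(x)$ proportional to $\prod_i r_i^{x_i}$. Taking the mean is a bijection from the closure of the family of all $w_r$ onto the convex hull of $P$.
\end{description}

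\section{Constraints Semantics}\label{sec:constraints}

An assignment $b\in\Omega$ selects one entry from each table. These entries form its \emph{profile}
\[
p_\cB(b)=\bigl(\Pr(X{=}1\mid b)\bigr)_{X\in\cV}\in T,\qquad\text{where } T=(0,1)^{\cV}.
\]
Every map $\Omega\to T$ is the profile map of a network on the complete graph with self-loops.

\begin{definition}[Constraint system]
A \emph{constraint} is a function $g\colon\Omega\times T\to\R$, and a \emph{constraint system} is a linear space $L$ of constraints. The semantics $\semantics{\cB}_L$ is the set of distributions $\mu$ with
\[
\sum_{b\in\Omega}\mu(b)\,g\bigl(b,p_\cB(b)\bigr)=0\qquad\text{for all }g\in L.
\]
The system is
\begin{itemize}
\item \emph{total} if $\semantics{\cB}_L\neq\varnothing$ for every network $\cB$;
\item \emph{decisive} if, for at least one network $\cB$, the set $\semantics{\cB}_L$ has exactly one element and this element is positive;
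\item \emph{multi-affine} if $g(b,t)$ is affine in each coordinate of $t$, for all $g\in L$ and $b\in\Omega$.
\end{itemize}
\end{definition}

Any set of constraints has the same solutions as its span. We assume neither continuity nor finite dimension. Decisiveness is a mild requirement: it holds as soon as the system agrees with the standard BN semantics on one acyclic network.

\begin{example}\label{ex:systems}
Let $n\geq2$. Weak CPT-consistency~\cite{BDHK} is given by the constraints $t_X-b_X$. It is total, but its $n<N-1$ equations are too few to be decisive. Strong CPT-consistency on the complete graph without self-loops is given by the constraints $(t_X-b_X)[b_{\cV\setminus\{X\}}=c]$. It is decisive but not total. The constraints $h(b)/t^b$ with $\sum_b h(b)=0$ say that $\mu$ is the normalized product of the tables. This system is total and decisive, but not multi-affine.
\end{example}

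\section{Markov Chain Semantics}\label{sec:mc}

\subsection{Intuition}

The cutset construction of~\cite{BDHK} has fast and slow variables. The nodes outside the cutset settle for a given cutset assignment, and only then does the cutset move. We allow any hierarchy of this kind. At the fastest level, a chain moves within some set of assignments. This set is then treated as a single block, and a slower chain moves within some set of blocks. The process continues until one block remains.

\subsection{Formal Definition}

The next definition makes sense for any finite set $\Omega$ and nonempty set $T$.

\begin{definition}[Nested chain]
A \emph{nested chain} consists of partitions $\Pi_0,\dots,\Pi_K$ of $\Omega$ and rates $r_1,\dots,r_K$ as follows.
\begin{itemize}
\item $\Pi_0$ consists of singletons and $\Pi_K=\{\Omega\}$. The partition $\Pi_k$ arises by merging a family $\cA_k\subseteq\Pi_{k-1}$ of at least two blocks into their union $U_k$.
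\item There is a rate $r_k(b,t;A)\geq0$ for all $A\in\cA_k$, $b\in U_k\setminus A$, and $t\in T$.
\end{itemize}
Its \emph{balance constraints} are the functions
\[
g_{k,A}(b,t)=
\begin{cases}
r_k(b,t;A)&\text{if }b\in U_k\setminus A,\\
-\sum_{A'\in\cA_k\setminus\{A\}}r_k(b,t;A')&\text{if }b\in A,\\
0&\text{if }b\notin U_k,
\end{cases}
\]
for $1\leq k\leq K$ and $A\in\cA_k$.
\end{definition}

The constraint $g_{k,A}$ says that the flow into $A$ at level $k$ equals the flow out of $A$. For a network $\cB$ and a small $\eps>0$, we obtain an ordinary Markov chain $\cM_\eps(\cB)$ on $\Omega$. For each $k$ and $A\in\cA_k$, it jumps from $b\in U_k\setminus A$ into $A$ with probability $\eps^k r_k(b,p_\cB(b);A)$. With the remaining probability it stays at $b$. The landing point in $A$ may be chosen by any rule, possibly a random one.

\begin{lemma}\label{lem:limit}
Let $\pi_\eps$ be a stationary distribution of $\cM_\eps(\cB)$. Every accumulation point of $\pi_\eps$ as $\eps\to0$ satisfies the balance constraints for $\cB$.
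\end{lemma}

\begin{example}\label{ex:cutset}
Let $\varnothing\neq\cC\subseteq\cV$, and list the other variables as $X_1,\dots,X_m$. First merge the pairs of assignments that differ only in $X_m$, then the pairs of blocks that differ only in $X_{m-1}$, and so on. When merging along $X_i$, use the rate $t_{X_i}$ towards the value $1$ and $1-t_{X_i}$ towards the value $0$. Finally, merge all blocks $\{b: b_\cC=c\}$, with rate $t^c$ into the block of $c$. The balance constraints are, up to sign,
\[
(t_{X_i}-b_{X_i})\,[\,b_{\cC\cup\{X_1,\dots,X_{i-1}\}}=a\,]
\qquad\text{and}\qquad
t^c-[\,b_\cC=c\,].
\]
Suppose that $\cC$ meets every cycle of $\cB$ and that $X_1,\dots,X_m$ is a topological order. The first constraints then say that $\mu$ extends its marginal on $\cC$ by the chain rule. The second say that this marginal is stationary for the cutset Markov chain. This is the Markov chain semantics of~\cite{BDHK}.
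\end{example}

\subsection{Relation to Constraints Semantics}

Call $b\in\Omega$ a \emph{sink} of $g\colon\Omega\times T\to\R$ if $g(b,t)\leq0$ for all $t$, with strict inequality for some $t$. The key step is to recover a nested chain from the mere existence of sinks.

\begin{lemma}[Sink lemma]\label{lem:sink}
Let $\Omega$ be any set of $N\geq2$ elements and $T$ any nonempty set. Let $L$ be a linear space of functions $\Omega\times T\to\R$ in which every nonzero function has a sink. Then $\dim L\leq N-1$. If equality holds, $L$ is spanned by the balance constraints of a nested chain.
\end{lemma}

\begin{theorem}\label{thm:main}
A decisive constraint system is total if and only if it is spanned by the balance constraints of a nested chain.
\end{theorem}

Of course, any single distribution is stationary for some chain. The content of the theorem is that one nested chain serves all networks, that its rates at $b$ use only the entries selected by $b$, and that its balance equations are the given equations up to a change of basis. The proof uses totality for networks with self-loops, and we make no claim about systems that are total only without them.

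For multi-affine systems, such as the one in Example~\ref{ex:cutset}, uniqueness for one network implies uniqueness for all, and the chain takes a familiar form.

\begin{theorem}\label{thm:resample}
Let $L$ be total, decisive, and multi-affine, and take a nested chain as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For every network $\cB$, the set $\semantics{\cB}_L$ consists of one positive distribution, which is the limit of the stationary distributions of $\cM_\eps(\cB)$ as $\eps\to0$.
\item Suppose also that $L$ agrees with the standard BN semantics on all networks without edges. Then the landing points can be chosen so that every step of $\cM_\eps(\cB)$ has the following form. In state $b$, draw a value $d_X$ from $\Pr(X\mid b)$ independently for each $X$. Then overwrite a random subset of the variables with their drawn values. The distribution of this subset depends only on $b$, $d$, and $\eps$.
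\end{enumerate}
\end{theorem}

\section{Pooling Semantics}\label{sec:pooling}

From now on, \emph{networks have no self-loops}. A \emph{point semantics} is any map $\sem$ that assigns a distribution on $\Omega$ to each network over $\cV$. We do not assume that it is continuous, that its values are positive, or that it is given by equations.

\subsection{Axioms}

The \emph{components} of a network are the strongly connected components of its graph, where a node on no cycle forms a component by itself. A \emph{layering} is an ordering $\Lambda=(S_1,\dots,S_m)$ of the components in which no edge leads to an earlier component. Let $G_\Lambda$ be the largest graph with this layering: the parents of $X\in S_i$ are all other variables in $S_1\cup\dots\cup S_i$.

\begin{definition}[Axioms]
We consider three properties of a point semantics.
\begin{description}
\item[(Pool)] Let $\cB_1,\cB_2$ have a common layering $\Lambda$, let $\mu_i=\sem(\cB_i)$, and let $\mu=\lambda_1\mu_1+\lambda_2\mu_2$ be a convex combination. If a network $\cB$ on $G_\Lambda$ satisfies
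\[
\mu(c)\Pr(X{=}1\mid c)=\sum_{i=1,2}\lambda_i\,\mu_i(c)\,{\Pr}_i(X{=}1\mid c)
\]
for all its rows $(X,c)$, then $\sem(\cB)=\mu$.
\item[(Ind)] If there is $t\in T$ such that all entries in the table of each $X$ equal $t_X$, then $\sem(\cB)(b)=t^b$ for all $b$.
\item[(Sym)] The map $\sem$ commutes with permutations of the variables and with exchanging the two values of any variable.
\end{description}
\end{definition}

In (Pool), the networks $\cB_1$ and $\cB_2$ describe two populations. Each entry of $\cB$ averages their entries, weighted by the share of each population among the individuals with context $c$. This is the law of total probability. The graph is enlarged because population membership acts as a hidden common cause. For acyclic networks, (Pool) is the usual rule for removing a hidden root by arc reversal~\cite{Shachter}, and the chain rule satisfies it. The axiom asks that this rule remain valid when there are cycles. The case $\cB_1=\cB_2$ says that padding a network to $G_\Lambda$ does not change its meaning.

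To restate the axiom, define the \emph{defect} $J(\mu,\cB)$ as the vector whose entry in row $(X,c)$ is
\[
\mu(c)\Pr(X{=}1\mid c)-\mu(X{=}1,c).
\]
Strong CPT-consistency means that the defect is zero. With all three networks padded to $G_\Lambda$, the equation in (Pool) reads
\begin{equation}\label{eq:pool}
J(\mu,\cB)=\lambda_1J(\mu_1,\cB_1)+\lambda_2J(\mu_2,\cB_2).
\end{equation}

\subsection{Equilibria on the Cube}

For nonempty $S\subseteq\cV$, let $Q_S$ be the hypercube with vertex set $\Asg(S)$, and let $E_S$ be its edge set. An edge $e=(X,c)$ with $c\in\Asg(S\setminus\{X\})$ joins $e_0=(c,X{=}0)$ and $e_1=(c,X{=}1)$. The edges are thus the rows of a network on the complete graph over $S$. By padding, we regard the defect of any network over $S$ as a vector in $\R^{E_S}$.

For $h\colon\Asg(S)\to\R$, let $\nabla h(e)=h(e_1)-h(e_0)$. For positive weights $r$ on $E_S$, put
\[
\Gamma_r=\bigl\{\,(r(e)\nabla h(e))_{e\in E_S}\ :\ h\colon\Asg(S)\to\R\,\bigr\}.
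\]
Consider the chain that redraws $X$ from its table at rate $r(X,c)$ when the other variables have the values $c$. Its net flow from $e_0$ to $e_1$ under $\mu$ is $r(e)J(\mu,\cB)(e)$. Hence $\mu$ is stationary if and only if $J(\mu,\cB)\perp\Gamma_r$.

Let $\GG_S$ be the closure of the family of all $\Gamma_r$ in the Grassmannian of $(2^{|S|}-1)$-dimensional subspaces of $\R^{E_S}$. Taking the closure allows some rates to be infinitely larger than others.

A vector $g\in\R^{E_S}$ orients each edge with $g(e)>0$ towards $e_1$, and each edge with $g(e)<0$ towards $e_0$. We call $g$ \emph{acyclic} if this creates no directed cycle. We also view $g$ as a function on $\Asg(S)\times S$, by
\[
g(b,X)=(1-2b_X)\,g(X,b_{S\setminus\{X\}}).
\]
A sink of $g$ is then a vertex with an incoming edge and no outgoing edge.

\begin{lemma}\label{lem:cube}
For a subspace $L\subseteq\R^{E_S}$ of dimension $2^{|S|}-1$, the following are equivalent:
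\begin{enumerate}
\item[(a)] Every nonzero vector in $L$ has a sink.
\item[(b)] $L\in\GG_S$.
\item[(c)] Every vector in $L$ is acyclic.
\end{enumerate}
In this case, every network $\cB$ over $S$ has exactly one distribution $\mu$ with $J(\mu,\cB)\perp L$. This distribution, denoted $\Eq_L(\cB)$, is positive. The map $\Eq_L$ determines $L$.
\end{lemma}

\subsection{Classification}

A vector $g$ indexed by the rows of $G_\Lambda$ \emph{lifts} to $E_\cV$ by giving the edge $(X,c)$ the value $g(X,c_{\Pre(X)})$. Lifting is injective and preserves inner products with defects. The next lemma shows that the first two axioms force a semantics to be given by linear constraints.

\begin{lemma}\label{lem:linear}
Let $\sem$ satisfy (Pool) and (Ind), and let $\Lambda$ be an ordered partition of $\cV$. There is a space $L\in\GG_\cV$ of vectors lifted from the rows of $G_\Lambda$ such that $\sem(\cB)=\Eq_L(\cB)$ for every network $\cB$ with layering $\Lambda$.
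\end{lemma}

For a component $S$ of $\cB$, let $\cB[S\mid b]$ be the network over $S$ obtained by fixing all parents outside $S$ to their values in $b$.

\begin{theorem}\label{thm:class}
Choose a space $L(\Pi,S)\in\GG_S$ for every partition $\Pi$ of $\cV$ and every $S\in\Pi$. For a network $\cB$ whose components form the partition $\Pi$, put
\begin{equation}\label{eq:product}
\sem(\cB)(b)=\prod_{S\in\Pi}\Eq_{L(\Pi,S)}\bigl(\cB[S\mid b]\bigr)(b_S).
\end{equation}
This defines a point semantics satisfying (Pool) and (Ind). Every point semantics satisfying (Pool) and (Ind) arises from exactly one such choice.
\end{theorem}

The remaining freedom can be described without reference to rates. For a row $e=(X,c)\in E_S$, define the \emph{responsiveness}
\[
s_L(e)=\frac{\partial\,\Eq_L(\cB)(X{=}1\mid c)}{\partial\,\Pr(X{=}1\mid c)},
\]
evaluated at the network on the complete graph over $S$ with all entries $1/2$. It measures how much of a small change in that entry reaches the corresponding conditional probability of the joint distribution.

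\begin{lemma}\label{lem:polytope}
The map $L\mapsto s_L$ is a bijection from $\GG_S$ onto the spanning tree polytope of $Q_S$, that is, onto the convex hull of the indicator vectors of its spanning trees.
\end{lemma}

Thus, on each component, the semantics is determined by its first-order behavior at a single network. The responsiveness values of the $|S|2^{|S|-1}$ rows always sum to $2^{|S|}-1$. A semantics can follow one row more closely only by following others less closely.

\section{Gibbs Semantics}

\begin{definition}[Gibbs semantics]
The point semantics $\Gibbs$ is given by~\eqref{eq:product} with every $L(\Pi,S)$ equal to $\Gamma_1$, the space for unit weights. The factor of $S$ is therefore the stationary distribution of the chain that repeatedly picks a variable of $S$ uniformly and redraws it from its table, with the parents outside $S$ held fixed.
\end{definition}

\begin{theorem}\label{thm:unique}
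On smooth Boolean networks without self-loops, $\Gibbs$ is the unique point semantics satisfying (Pool), (Ind), and (Sym).
\end{theorem}

\subsection{Properties}

The axioms mention neither the chain rule nor CPT-consistency. The following properties are consequences.

\begin{corollary}\label{cor:props}
Let $\cB$ be a network and $\mu=\Gibbs(\cB)$.
\begin{enumerate}
\item If $\cB$ is acyclic, then $\mu$ is given by the chain rule.
\item $\mu$ is weakly CPT-consistent at every node, and strongly CPT-consistent at every node on no cycle.
\item In any layering, each component is independent of the earlier components given its outside parents.
\item If $\cB$ is strongly connected and some distribution $\nu$ has the tables as its conditional probabilities given all other variables, then $\mu=\nu$.
\end{enumerate}
\end{corollary}

\subsection{Relation to Cutset Semantics}

\begin{example}\label{ex:two}
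Consider the cycle $X\rightleftarrows Y$. The cutsets $\{X\}$ and $\{Y\}$ give distributions
\[
\mu_X(x,y)=\gamma(x)\Pr(y\mid x)\qquad\text{and}\qquad\mu_Y(x,y)=\gamma'(y)\Pr(x\mid y),
\]
both with marginals $\gamma$ and $\gamma'$. Starting from any distribution with these marginals, redrawing $Y$ gives $\mu_X$ and redrawing $X$ gives $\mu_Y$. Hence
\[
\Gibbs(\cB)=\tfrac12(\mu_X+\mu_Y).
\]
The cube is a square, and its spanning tree polytope is a tetrahedron. The cutset $\{X\}$ has responsiveness $1$ on the rows of $Y$ and $1/2$ on the rows of $X$. The Gibbs semantics is the center, with responsiveness $3/4$ on every row.

The cutset $\{X,Y\}$ gives the product $\gamma\otimes\gamma'$, and this rule violates (Pool). To see this, give both tables the entry $3/4$ for parent value $0$ and $1/2$ for parent value $1$, as in \cite[Example~1]{BDHK}. The distribution with mass $1/10$ on $00$ and $3/10$ on each other assignment has defect zero. By Theorem~\ref{thm:class}, every semantics with (Pool) and (Ind) returns it. But $\gamma\otimes\gamma'$ gives $00$ the mass $4/25$.\footnote{The example also contradicts Lemma~8 of~\cite{BDHK} as stated, since for the cutset $\{X,Y\}$ that lemma imposes no independence constraint. We do not use that lemma.}
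\end{example}

For $n\geq2$, none of the three axioms can be dropped. Theorem~\ref{thm:class} gives other semantics with (Pool) and (Ind). The map that always returns the uniform distribution satisfies (Pool) and (Sym). The normalized product satisfies (Ind) and (Sym), and it gives $00$ the mass $1/17$ in Example~\ref{ex:two}.

The axioms also have a cost: an edge that closes a cycle can matter even if the tables ignore it. No semantics with (Pool) and (Ind) can return the chain rule on $X\rightleftarrows Y$ whenever one of the two tables is constant. All four rows would then have responsiveness $1$, whereas the total must be $3$.

\section{Related Work}

Reading the tables of a cyclic network as linear constraints goes back at least to Wen~\cite{Wen}, who maximizes entropy subject to them and notes that they may be inconsistent. Strong and weak CPT-consistency, the cutset chain, and smoothness are taken from Baier et al.~\cite{BDHK}. They relate particular constraint systems to particular chains, whereas Theorem~\ref{thm:main} covers all total and decisive systems. Their independence constraints are polynomial in $\mu$ and lie outside our class. Schmidt and Murphy~\cite{SM} study globally normalized products on cyclic graphs, and Poole and Crowley~\cite{PC} study equilibria that depend on an ordering of the variables.

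\emph{Dependency networks}~\cite{HCMRK} run a Gibbs sampler on tables that may be incompatible. Lauritzen and Richardson~\cite{LR} interpret chain graphs through Gibbs equilibria reached component by component. The definition of $\Gibbs$ combines these two ideas. The closest precursor of Theorem~\ref{thm:unique} is due to Mur\'e~\cite{Mure}. He shows that the equilibrium of the uniform random scan, when unique, minimizes a squared misfit within a class of compromises. That class is defined by requiring that one uniform scan step preserve all marginals on $n-1$ variables, so the scan is part of the hypothesis. Takabatake and Akaho~\cite{TA} give a geometric analysis of the sampler and bound the divergence of its equilibrium from a target distribution.

\emph{Social choice theory} is the source of our axiomatic method. The axiom (Pool) is modeled on consistency under merging electorates, and the step from such an axiom through convexity to linear conditions follows Young~\cite{Young}; see also~\cite{BBS}. Stationary distributions have been characterized as ranking methods by other axioms~\cite{PV}, with a matrix of links as the given data.

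Among the \emph{mathematical tools}, the separation of time scales is classical~\cite{SA}. The separation step in Lemma~\ref{lem:sink} resembles the construction of a common semipositive vector for a set of P-matrices with independently chosen rows~\cite{SGR}. The formula for the responsiveness in Lemma~\ref{lem:polytope} is Kirchhoff's formula for the edge probabilities of a random spanning tree \cite[Ch.~4]{LP}, extended to limits of weights.

\section{Conclusion}

For smooth Boolean networks, two different sets of requirements lead to Markov chains. A decisive constraint system that is total, self-loops included, is a system of balance equations. On networks without self-loops, a point semantics with (Pool) and (Ind) is an equilibrium of redrawing single variables, with possibly separated time scales. Adding (Sym) leaves exactly one semantics. Under (Pool) and (Ind), knowledge about the application can therefore enter only through the relative rates at which variables are redrawn.

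\clearpage
\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:mc}}

\begin{proof}[of Lemma~\ref{lem:limit}]
Fix $k$ and $A\in\cA_k$. A jump of level $j<k$ stays within $U_j$, which lies in one block of $\Pi_{k-1}$. Such a jump neither enters nor leaves $A$. The stationary net flow into $A$ is zero, so
\[
\eps^k\sum_b\pi_\eps(b)\,g_{k,A}\bigl(b,p_\cB(b)\bigr)+O(\eps^{k+1})=0.
\]
Divide by $\eps^k$ and pass to the limit. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sink}]
\emph{Step 1: the dimension bound.}
It suffices to prove the bound for finite-dimensional subspaces, so let $L$ be finite-dimensional. Let $v(b,t)\in L^*$ be evaluation at $(b,t)$, and regard each $g\in L$ as a functional on $L^*$. Let $K_b$ be the relative interior of the convex hull of $\{v(b,t):t\in T\}$. It is nonempty and convex, and its closure contains every $v(b,t)$.

A linear functional that is nonnegative on a convex set and vanishes at a relative interior point vanishes on the whole set. Therefore
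\begin{equation}\label{eq:strict}
g(b,\cdot)\geq0\ \text{ and }\ g(b,\cdot)\neq0\quad\Longrightarrow\quad g>0\text{ on }K_b.
\end{equation}
Applied to $-g$, this shows that $g<0$ on $K_b$ whenever $b$ is a sink of $g$. So (F1) applies to every choice of one vector from each $K_b$, and $\dim L\leq N-1$.

Assume now that $\dim L=N-1$. By (F1), any $N-1$ vectors from distinct sets $K_b$ are independent. Fix vectors $v_b\in K_b$ and numbers $\mu(b)>0$ with $\sum_b\mu(b)v_b=0$.

\smallskip\noindent
\emph{Step 2: separation.}
Let $\varnothing\neq A\subsetneq\Omega$. We claim that some $f_A\in L$ is nonnegative and not identically zero on $(\Omega\setminus A)\times T$. The set
\[
C=\Bigl\{\,\sum_{b\notin A}\lambda_bu_b\ :\ \lambda_b>0,\ u_b\in K_b\Bigr\}
\]
is a convex cone, and $0\notin C$ by independence. Separating $C$ from $0$ within the span of $C$ gives a functional that is nonnegative and not identically zero on $C$. Extend it to a functional $f_A$ on $L^*$, that is, to an element of $L$. Letting all but one $\lambda_b$ tend to zero shows that $f_A\geq0$ on each $K_b$ with $b\notin A$, and hence on its closure. Since $f_A$ does not vanish on $C$, it does not vanish on all $v(b,t)$ with $b\notin A$. This proves the claim.

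\smallskip\noindent
\emph{Step 3: merging blocks.}
We construct the levels one at a time. We maintain a partition $\Pi$ and, for each $A\in\Pi$, a subspace $L_A\subseteq L$ of dimension $|A|-1$. Its elements vanish outside $A\times T$, and it is spanned by the balance constraints of the levels constructed so far inside $A$. Initially, $\Pi$ consists of singletons and all $L_A$ are zero.

Suppose that $\Pi$ has $m\geq2$ blocks. Put $w_A=\sum_{b\in A}\mu(b)v_b$. These $m$ vectors sum to zero, and any $m-1$ of them are independent. An element of $L_A$ annihilates $w_{A'}$ for $A'\neq A$, and hence also $w_A$. This gives one inclusion in
\begin{equation}\label{eq:ann}
\{g\in L: g(w_A)=0\text{ for all }A\in\Pi\}=\bigoplus_{A\in\Pi}L_A,
\end{equation}
and equality follows because both sides have dimension $N-m$.

For distinct blocks, draw an arc $A'\to A$ if $f_A(w_{A'})>0$. By~\eqref{eq:strict}, there is no such arc exactly when $f_A$ vanishes on $A'\times T$. By Step~2, every block has an incoming arc. Choose a strongly connected component $\cA$ of this digraph that no arc enters from outside. Then $|\cA|\geq2$. With $U=\bigcup\cA$, every $f_A$ with $A\in\cA$ vanishes outside $U\times T$.

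The matrix $\bigl(f_A(w_{A'})\bigr)_{A,A'\in\cA}$ is irreducible and has nonnegative off-diagonal entries. Its rows sum to zero because $\sum_{A'\in\Pi}w_{A'}=0$. It is thus the generator of an irreducible Markov chain. In particular, it has rank $|\cA|-1$ and a positive left null vector $\theta$.

The function $\sum_{A\in\cA}\theta_Af_A$ annihilates all $w_{A'}$ and vanishes outside $U\times T$. By~\eqref{eq:ann}, it equals $\sum_{A\in\cA}h_A$ for some $h_A\in L_A$. Put
\[
g_A=\theta_Af_A-h_A\in L\qquad(A\in\cA).
\]
These functions sum to zero and vanish outside $U\times T$. Outside $A\times T$ we have $g_A=\theta_Af_A\geq0$. Define the rates of the next level by $r(b,t;A)=g_A(b,t)$ for $b\in U\setminus A$. For $b\in A$ we then get
\[
g_A(b,t)=-\sum_{A'\in\cA\setminus\{A\}}g_{A'}(b,t)=-\sum_{A'\in\cA\setminus\{A\}}r(b,t;A').
\]
So the $g_A$ are exactly the balance constraints of this level.

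Let $L_U$ be spanned by the $L_A$ and the $g_A$ for $A\in\cA$. The $g_A$ span at most $|\cA|-1$ dimensions, since they sum to zero. Evaluation at the vectors $w_{A'}$ is zero on each $L_A$ and has rank $|\cA|-1$ on the span of the $g_A$. Hence
\[
\dim L_U=\sum_{A\in\cA}(|A|-1)+|\cA|-1=|U|-1.
\]
We may therefore replace the blocks of $\cA$ by $U$ and continue. When $\Pi=\{\Omega\}$, we have $\dim L_\Omega=N-1$ and thus $L_\Omega=L$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A system spanned by balance constraints is total by Lemma~\ref{lem:limit} and compactness of the set of distributions.

Conversely, let $L$ be total, and let $\semantics{\cB^*}_L=\{\mu^*\}$ with $\mu^*$ positive. The $N$ functionals $g\mapsto g(b,p_{\cB^*}(b))$ on $L$ satisfy the linear relation with coefficients $\mu^*$. A second, independent relation would give a nonzero relation $\delta$ with $\sum_b\delta(b)=0$. Then $\mu^*+s\delta$ would be another solution for small $s$. Hence $\dim L\geq N-1$.

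Suppose that a nonzero $g\in L$ has no sink. Let $I=\{b:g(b,\cdot)=0\}$, a proper subset of $\Omega$. For each $b\notin I$, there is a profile $t^{(b)}\in T$ with $g(b,t^{(b)})>0$. Take a network $\cB$ with
\[
p_\cB(b)=t^{(b)}\ \text{ for }b\notin I,\qquad p_\cB(b)=p_{\cB^*}(b)\ \text{ for }b\in I.
\]
By totality, there is $\mu\in\semantics{\cB}_L$. The constraint $g$ forces $\mu$ to be supported on $I$. The two networks have the same profiles on $I$, so $\mu\in\semantics{\cB^*}_L$. This is impossible, since $\mu$ is not positive.

Thus every nonzero $g\in L$ has a sink. Lemma~\ref{lem:sink} gives $\dim L=N-1$ and the nested chain. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:resample}]
Each $g\in L$ extends to $t\in[0,1]^\cV$ as a polynomial, and
\begin{equation}\label{eq:corners}
g(b,t)=\sum_{d\in\Omega}t^d\,g(b,d).
\end{equation}
Weak inequalities that hold on $T$ hold at the corners $d$ by continuity.

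(1.) By the previous proof, $\dim L=N-1$ and every nonzero $g\in L$ has a sink $b$. There, all $g(b,d)$ are nonpositive and one is negative. By~\eqref{eq:corners}, $g(b,t)<0$ for every $t\in T$. So for every network $\cB$, (F1) applies to the evaluations at the points $(b,p_\cB(b))$. Their linear relation is positive and unique up to scaling, and its normalization is the only element of $\semantics{\cB}_L$. Convergence follows from Lemma~\ref{lem:limit} and compactness.

(2.) Each rate $r_k(b,\cdot\,;A)=g_{k,A}(b,\cdot)$ is multi-affine with nonnegative corner values. By~\eqref{eq:corners}, a step of $\cM_\eps(\cB)$ can be performed by drawing $d$ with probability $p_\cB(b)^d$ and then jumping into $A\in\cA_k$ with probability $\eps^kr_k(b,d;A)$. For small $\eps$, these probabilities sum to at most $1$.

Fix $b$ and $d$. Let $F$ be the face of the cube consisting of all $z$ with $z_X\in\{b_X,d_X\}$ for every $X$. These are the assignments obtained by overwriting some values of $b$ with those of $d$. It suffices to show that $r_k(b,d;A)=0$ if $A\cap F=\varnothing$, since otherwise we can fix a landing point in $A\cap F$.

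Correctness on networks without edges gives $\sum_z t^zg_{k,A}(z,t)=0$ for all $t\in T$, and hence for all $t\in[0,1]^\cV$. Taking $t$ to be the center of $F$ gives
\[
\sum_{z,z'\in F}g_{k,A}(z,z')=0.
\]
If $A\cap F=\varnothing$, all terms are nonnegative. They therefore all vanish, including the term for $(b,d)$. \qed
\end{proof}

\subsection{Proofs for Section~\ref{sec:pooling}}

For a network $\cB$ over $S$, write $\kappa_\cB(b,X)=\Pr(X{=}1-b_X\mid b)>0$ for the probability that redrawing $X$ changes its value. Expanding the defect gives, for $g\in\R^{E_S}$,
\begin{equation}\label{eq:pairing}
\langle g,J(\mu,\cB)\rangle=\sum_{b\in\Asg(S)}\mu(b)\sum_{X\in S}\kappa_\cB(b,X)\,g(b,X).
\end{equation}

\begin{proof}[of Lemma~\ref{lem:cube}]
(a) $\Rightarrow$ (b): Apply Lemma~\ref{lem:sink} to functions on $\Asg(S)\times S$. For neighbors $b,b'$ that differ in $X$, write $g(b,b')$ for $g(b,X)$. Then $g(b,b')=-g(b',b)$ for every $g\in L$.

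Fix a level $k$ and write $g_A=g_{k,A}$. If neither $b$ nor $b'$ lies in $A$, then $g_A(b,b')$ and $g_A(b',b)$ are both nonnegative, and hence zero. The functions $g_A$ sum to zero. So they all vanish on an edge unless it joins two different blocks of $\cA_k$. If $e$ joins $b\in A'$ and $b'\in A$ for two such blocks, then
\[
r(e):=g_A(b,b')=-g_{A'}(b,b')=g_{A'}(b',b)\geq0.
\]
Each edge $e$ joins two different blocks of $\cA_k$ for exactly one level $k=k(e)$, namely the level at which its endpoints are merged. With $1_A$ the indicator function of $A$, we have shown that
\[
g_{k,A}(e)=[\,k(e)=k\,]\;r(e)\,\nabla1_A(e).
\]
Put $r_\eps(e)=\eps^{k(e)}(r(e)+\eps)>0$. Since $\nabla1_A(e)=0$ whenever $k(e)<k$, the vectors $\eps^{-k}r_\eps\nabla1_A\in\Gamma_{r_\eps}$ converge to $g_{k,A}$. The $g_{k,A}$ span $L$ and the dimensions agree, so $\Gamma_{r_\eps}\to L$.

(b) $\Rightarrow$ (c): The vector $r\nabla h$ is acyclic, because $h$ strictly increases along its oriented edges. Having a directed cycle is an open condition on a vector. So limits of acyclic vectors are acyclic.

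(c) $\Rightarrow$ (a): If $g\neq0$ is acyclic, a longest directed path ends in a sink.

Now assume these conditions. At a sink of $g$, the inner sum in~\eqref{eq:pairing} is negative. Apply (F1) to the elements $g\mapsto\sum_X\kappa_\cB(b,X)g(b,X)$ of $L^*$. This shows that $\Eq_L(\cB)$ exists, is unique, and is positive.

Finally, let $J\in L^\perp$ be small. For the network with entries $\frac12+2^{|S|-1}J(e)$, the uniform distribution has defect $J$ and is therefore the value of $\Eq_L$. So the defects $J(\Eq_L(\cB),\cB)$ of networks on the complete graph span $L^\perp$, and $\Eq_L$ determines $L$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:linear}]
By (Pool), padding to $G_\Lambda$ does not change $\sem$. So we consider only networks on $G_\Lambda$. Let
\[
Z=\bigl\{\bigl(\sem(\cB),J(\sem(\cB),\cB)\bigr):\cB\text{ a network on }G_\Lambda\bigr\}.
\]
A network $\cB$ as in (Pool) always exists. Its entry is a convex combination of two given entries if $\mu(c)>0$, and it can be set to $1/2$ otherwise. Hence $Z$ is convex by~\eqref{eq:pool}.

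By (Ind), $Z$ contains $(\nu,0)$ for every positive product distribution $\nu$. These distributions approximate all point masses, so they affinely span the hyperplane $H=\{\nu\in\R^\Omega:\sum_b\nu(b)=1\}$. The affine hull of $Z$ is therefore $H\times M$, where $M$ is the linear span of the defects occurring in $Z$. Put $L=M^\perp$.

Choose a relative interior point of $Z$, given by a network $\cB^*$ with $\mu^*=\sem(\cB^*)$. The segment from $(\text{uniform},0)$ to this point can be prolonged within $Z$, so $\mu^*$ is positive.

We claim that $\mu^*$ is the only distribution $\nu$ with $J(\nu,\cB^*)\in M$. Given such a $\nu$, put $\nu_s=(1-s)\mu^*+s\nu$. The point $(\nu_s,J(\nu_s,\cB^*))$ lies in $H\times M$, and thus in $Z$ for small $s>0$. So some network $\cB$ has $\sem(\cB)=\nu_s$ and $J(\nu_s,\cB)=J(\nu_s,\cB^*)$. Since $\nu_s$ is positive, equal defects imply equal entries. Hence $\cB=\cB^*$, so $\nu_s=\mu^*$ and $\nu=\mu^*$. As in the proof of Theorem~\ref{thm:main}, the claim and~\eqref{eq:pairing} give $\dim L\geq N-1$.

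Suppose that the lift of a nonzero $g\in L$ has no sink. Obtain $\cB$ from $\cB^*$ by setting the entry to $1-\delta$ in each row where $g$ is positive, and to $\delta$ in each row where $g$ is negative. Let $I\subsetneq\Omega$ be the set of vertices that meet no oriented edge. Every $b\notin I$ has an outgoing edge. Moreover, $\kappa_\cB(b,X)$ equals $1-\delta$ on outgoing edges and $\delta$ on incoming edges. For small $\delta>0$, the inner sum in~\eqref{eq:pairing} is therefore positive outside $I$, and it is zero on $I$.

Since $J(\sem(\cB),\cB)\in M$ is orthogonal to $g$, the distribution $\sem(\cB)$ is supported on $I$. No row selected by an assignment in $I$ has been changed. Hence
\[
J(\sem(\cB),\cB^*)=J(\sem(\cB),\cB)\in M.
\]
This contradicts the claim, because $\sem(\cB)$ is not positive.

By Lemma~\ref{lem:sink}, the lift of $L$ has dimension exactly $N-1$. By Lemma~\ref{lem:cube}, it belongs to $\GG_\cV$. For every $\cB$ we have $J(\sem(\cB),\cB)\perp L$, and so $\sem(\cB)=\Eq_L(\cB)$. \qed
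\end{proof}

\begin{proof}[of Theorem~\ref{thm:class}]
Let $\Lambda=(S_1,\dots,S_m)$ be an ordering of a partition $\Pi$, and write $S_{<i}=S_1\cup\dots\cup S_{i-1}$. Divide the rows of $G_\Lambda$ into groups indexed by pairs $(i,a)$ with $a\in\Asg(S_{<i})$. The group $(i,a)$ consists of the rows $(X,c)$ where $X\in S_i$ and $c$ extends $a$. It is a copy of $E_{S_i}$. If $\mu(a)>0$ and $\mu_{i,a}$ is the conditional distribution of $S_i$ given $a$, then the part of $J(\mu,\cB)$ in this group is
\begin{equation}\label{eq:group}
\mu(a)\,J\bigl(\mu_{i,a},\cB[S_i\mid a]\bigr).
\end{equation}

\emph{The axioms hold.}
Given the spaces $L(\Pi,S)$, formula~\eqref{eq:product} is a product of positive conditional distributions along any layering $\Lambda$. It is thus a positive distribution. By~\eqref{eq:group} and induction on $i$, it is the only distribution whose defect in each group $(i,a)$ is orthogonal to $L(\Pi,S_i)$. This condition is linear in the defect, so~\eqref{eq:pool} gives (Pool). For constant tables, the product distribution has defect zero, which gives (Ind).

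\emph{Factorization.}
Conversely, let $\sem$ satisfy both axioms, and take $L$ from Lemma~\ref{lem:linear}. Let $L_{i,a}$ be the projection of $L$ onto the group $(i,a)$. Its vectors are restrictions of acyclic vectors to a face of $Q_\cV$, so they are acyclic. Each nonzero one has a sink, and Lemma~\ref{lem:sink} gives $\dim L_{i,a}\leq2^{|S_i|}-1$. Since $L\subseteq\bigoplus_{i,a}L_{i,a}$,
\[
N-1=\dim L\leq\sum_{i,a}\dim L_{i,a}\leq\sum_i2^{|S_{<i}|}\bigl(2^{|S_i|}-1\bigr)=N-1.
\]
Equality holds throughout. So $L=\bigoplus_{i,a}L_{i,a}$, and $L_{i,a}\in\GG_{S_i}$ by Lemma~\ref{lem:cube}. The distribution $\sem(\cB)=\Eq_L(\cB)$ is positive. By~\eqref{eq:group}, its conditional distribution on $S_i$ given $a$ is $\Eq_{L_{i,a}}(\cB[S_i\mid a])$.

\emph{Independence of context and order.}
It remains to show that $L_{i,a}$ depends only on $\Pi$ and $S=S_i$. Let $\cD$ be a network on the complete graph over $S$. Extend it to a network $\cD^\Pi$ over $\cV$ by giving each other block of $\Pi$ the complete graph and entries $1/2$, with no edges between blocks. Every ordering of $\Pi$ is a layering of $\cD^\Pi$.

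Fix an ordering that starts with $S$, and let $L(\Pi,S)$ be the space of its first group. For entries $1/2$, the uniform distribution has defect zero. So this ordering yields
\begin{equation}\label{eq:test}
\sem(\cD^\Pi)=\Eq_{L(\Pi,S)}(\cD)\otimes\text{uniform}.
\end{equation}
Computing the conditional distribution of $S$ given $a$ with the ordering $\Lambda$ instead gives $\Eq_{L_{i,a}}(\cD)=\Eq_{L(\Pi,S)}(\cD)$ for all $\cD$. By Lemma~\ref{lem:cube}, $L_{i,a}=L(\Pi,S)$. This proves~\eqref{eq:product}. Finally, any representation of the form~\eqref{eq:product} satisfies~\eqref{eq:test}, so $\sem$ determines each $L(\Pi,S)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:polytope}]
Let $D$ be the matrix with rows $\nabla1_{\{b\}}$ for all vertices $b$ of $Q_S$ except one. This is a reduced incidence matrix. For a set $\tau$ of $2^{|S|}-1$ edges, the minor $\det D_\tau$ is $\pm1$ if $\tau$ is a spanning tree and $0$ otherwise.

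The rows of $D\,\mathrm{diag}(r)$ form a basis of $\Gamma_r$. Up to a common factor, the Plücker coordinates of $\Gamma_r$ are therefore $w_r(\tau)\det D_\tau$, where $w_r$ is the distribution on spanning trees proportional to $\prod_{e\in\tau}r(e)$. The map that sends $w$ to the projective point $(w(\tau)\det D_\tau)_\tau$ is a continuous injection on the compact set of all distributions on spanning trees. The Plücker map is a closed embedding. Hence $\GG_S$ is in bijection with the closure of the family of all $w_r$. Write $w_L$ for the distribution corresponding to $L$. By (F2), it suffices to prove
\begin{equation}\label{eq:kirchhoff}
s_L(e)=\sum_{\tau\ni e}w_L(\tau).
\end{equation}

Let the rows of a matrix $R$ be a basis of $L$, scaled so that $\det R_\tau=w_L(\tau)\det D_\tau$. The Cauchy--Binet formula gives $\det(RD^\top)=1$.

Write $p\in\R^{E_S}$ for the vector of entries, $\mu=\Eq_L(\cB)$, and $q(e)=\mu(e_1)/(\mu(e_0)+\mu(e_1))$. The vector $\mu$ is the unique solution of a linear system of full column rank with coefficients polynomial in $p$, so it is differentiable in $p$. The defect in row $e=(X,c)$ is $\mu(c)(p(e)-q(e))$. At $p\equiv1/2$, we have $p=q$, and $\mu(c)$ is the same for all rows. Differentiating $R\,J(\mu,\cB)=0$ there in a direction $\dot p$ gives $R\dot q=R\dot p$. Moreover, $\dot q$ is a constant multiple of $\nabla\dot\mu$, so it lies in the range of $D^\top$. Hence
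\[
\dot q=D^\top(RD^\top)^{-1}R\,\dot p.
\]
With $D_e$ and $R_e$ denoting the columns for $e$, we obtain
\[
s_L(e)=D_e^\top(RD^\top)^{-1}R_e=\det\bigl(RD^\top+R_eD_e^\top\bigr)-1.
\]
The matrix in the last determinant is the product $RD^\top$ with column $e$ of $R$ doubled. By Cauchy--Binet, its determinant is $1+\sum_{\tau\ni e}w_L(\tau)$. This proves~\eqref{eq:kirchhoff}. \qed
\end{proof}

\subsection{Proofs for the Gibbs Semantics}

\begin{proof}[of Theorem~\ref{thm:unique}]
The semantics $\Gibbs$ satisfies (Pool) and (Ind) by Theorem~\ref{thm:class}. Its definition treats all variables and both values alike, so it satisfies (Sym).

Let $\sem$ satisfy all three axioms, and let $L=L(\Pi,S)$ be one of its spaces. By~\eqref{eq:test} and (Sym), $\Eq_L$ commutes with permutations of $S$ and with exchanges of values in $S$. These operations fix the network with all entries $1/2$ and act transitively on $E_S$. Exchanging the values of $X$ replaces both an entry for $X$ and the corresponding conditional probability by their complements, which leaves the derivative unchanged. So $s_L$ is constant on $E_S$.

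The coordinates of every point of the spanning tree polytope sum to $2^{|S|}-1$, so the polytope contains at most one constant vector. The same reasoning applies to $\Gamma_1$. Thus $s_L=s_{\Gamma_1}$, and $L=\Gamma_1$ by Lemma~\ref{lem:polytope}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:props}]
For a component $\{X\}$, the cube has one edge and $\Gamma_1=\R$. The defect of $X$ therefore vanishes, and its factor in~\eqref{eq:product} is its table. This gives (1.) and the strong consistency in (2.).

For $X$ in any component, the gradient of $b\mapsto b_X$ lies in $\Gamma_1$ and is the indicator vector of the rows of $X$. By~\eqref{eq:group}, the defects of $X$ sum to zero. That is, $\mu(X{=}1)=\sum_c\mu(c)\Pr(X{=}1\mid c)$, which is weak CPT-consistency.

The factor of a component in~\eqref{eq:product} is its conditional distribution given the earlier components, and it depends on them only through the outside parents. This gives (3.). In (4.), the defect of $\nu$ on the complete graph is zero, so $\nu=\Eq_{\Gamma_1}(\cB)=\mu$. \qed
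\end{proof}

\end{document}
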